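\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand\fX{\mathfrak X}
\newcommand\fY{\mathfrak Y}
\newcommand\cS{\mathfrak S}
\newcommand\R{\mathbb R}
\newcommand\T{\top}
\newcommand\eps{\varepsilon}
\newcommand\tr{\mathrm{tr}}
\newcommand\vol{\mathrm{vol}}
\newcommand\Nall{N_{\mathrm{all}}}
\newcommand\Ninv{N_{\mathrm{inv}}}

\title{Removal of design points when the optimality criterion is not fixed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far a finite design space can be reduced if the remaining points must support a design of efficiency $1-\eps$ for every criterion in a given class. Suppose that there are $m\ge2$ parameters and that the elementary information matrices have rank at most $r$. For the class of all information functions, the number of points needed in the worst case lies between $(c/\eps)^{(d-1)/2}$ and $(C/\eps)^{(d-1)/2}$, where $d=mr-r(r-1)/2$ and $c,C$ are absolute constants. A greedy method attains the upper bound. For orthogonally invariant criteria the same bounds hold with $d=m$, whatever the rank. If, in addition, the traces of the elementary information matrices are at most $\kappa\ge m^3$ times the $E$-optimal value, then $\kappa^{C/\sqrt\eps}$ points suffice. For $\eps$ below an absolute constant we find the exact order of the logarithm of this worst-case number, uniformly in $m$, $\kappa$ and $\eps$. For Kiefer's criteria $\Phi_p$, $p\in[-\infty,0]$, a set of $C\eps^{-3}m\log^2(m/\eps)$ points always suffices.
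\end{abstract}

\section{Introduction}

Let $\fX$ be a set of $n$ candidate points, and let $\cS^m_+$ be the cone of nonnegative definite $m\times m$ matrices, $m\ge2$. Each $x\in\fX$ has an elementary information matrix $H(x)\in\cS^m_+$ of rank at most $r\le m$. Regression with a single response has $H(x)=f(x)f^\T(x)$ and $r=1$. Larger ranks arise when a trial yields several responses or a block of observations. A design is a probability measure $\xi$ on $\fX$, with information matrix
$$M(\xi)=\sum_{x\in\fX}\xi(x)H(x).$$
We assume that $M(\xi)$ is nonsingular for some $\xi$.

Designs are compared by information functions, that is, by positively homogeneous, concave, nonnegative, nonconstant and upper semicontinuous functions $\Phi$ on $\cS^m_+$. All of them are isotonic in the Loewner order $\succeq$ \citep[Chapter 5]{puk}. We call $\Phi$ orthogonally invariant if it depends only on the eigenvalues $\lambda_1(M)\le\dots\le\lambda_m(M)$. The standard examples are Kiefer's criteria $\Phi_p(M)=(\tr(M^p)/m)^{1/p}$, $p<0$, and their limits $\Phi_0=\det^{1/m}$ ($D$-optimality) and $\Phi_{-\infty}=\lambda_1$ ($E$-optimality).

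A large design problem becomes easier once unnecessary points are discarded. Deletion rules were given by \citet{HP} for $D$-optimality, by \citet{Pronzato} for finite $p$, and by \citet{HR} for $E$-optimality. Later work includes \citet{SP} and \citet{HR25}. Each of these rules serves one criterion, and a point that it deletes may be indispensable for another.

\citet{HR} also describe a method that does not depend on the criterion: if $r=1$, keep only the extreme points of the Elfving set $\mathrm{conv}\{\pm f(x)\}$. This requires $n$ large linear programs, and in their example it removed none of the $14701$ points. Since all points may be extreme, a guaranteed reduction is possible only if some loss of efficiency is accepted. Our aim is to determine the relation between this loss and the number of points kept.

Let $0<\gamma<1$ and, throughout, $\eps=1-\gamma$. We say that $\fY\subseteq\fX$ is \emph{$\gamma$-efficient} for a class of criteria if
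$$\max_{\eta\text{ on }\fY}\Phi(M(\eta))\ \ge\ \gamma\max_{\xi\text{ on }\fX}\Phi(M(\xi))\qquad\text{for every $\Phi$ in the class.}$$
The set $\fY$ is chosen once, while the design on it may depend on $\Phi$. For given $m,r,\gamma$, let $\Nall$ be the least number such that every design space has a subset of at most this size that is $\gamma$-efficient for all information functions. Define $\Ninv$ in the same way for the orthogonally invariant ones. Finally, let $\Ninv(\kappa)$ refer to the design spaces whose \emph{width}
$$\max_x\tr H(x)\big/\max_\xi\lambda_1(M(\xi))$$
is at most $\kappa$. The width is always at least $m$. The letters $c,C$ denote positive absolute constants whose values may change between occurrences.

The three natural classes of criteria behave quite differently.
\begin{itemize}
\item For all information functions, $\Nall$ lies between $(c/\eps)^{(d-1)/2}$ and $(C/\eps)^{(d-1)/2}$, where $d=mr-r(r-1)/2$. A simple deletion method attains the upper bound (Theorem \ref{tAll}).
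\item For orthogonally invariant criteria, the rank plays no role in the bounds, but the width does. If $\kappa\ge m^3$ and $\eps$ is below an absolute constant, then $\log\Ninv(\kappa)$ has the exact order
\begin{equation}\label{eOrder}
\Gamma=m\log\Big(1+\frac{\min\{m,\log\kappa\}}{m\sqrt\eps}\Big)
\end{equation}
(Theorem \ref{tInv}). For fixed $\eps$, polynomially many points therefore suffice if the width is polynomial in $m$, while exponentially many may be needed in general.
\item For Kiefer's criteria and fixed $\eps$, a number of points nearly linear in $m$ suffices, for every rank and width (Theorem \ref{tKiefer}).
\end{itemize}
Theorems \ref{tAll} and \ref{tInv} also cover low efficiencies, down to the orders $(\log m)/m$ and $\sqrt{(\log m)/m}$, respectively. There our upper and lower bounds for the logarithm of the size differ by a factor of order $\log(1/\gamma)$.

The closest earlier results come from convex geometry and computer science. For $r=1$ and all criteria, the problem is to approximate the Elfving set by an inscribed polytope. The order $\eps^{-(m-1)/2}$ for fixed $m$ is due to \citet{Dudley} and \citet{BI}, and the form with an absolute constant is due to \citet{NNR}. Applied to $m\times r$ matrices or to symmetric matrices, their theorem gives our upper bound on $\Nall$ with $mr$ or $m(m+1)/2$ in place of $d$. Both numbers exceed $d$ if $1<r<m$. For low efficiencies, the existence of subsets of the size stated in Theorem \ref{tAll}(b) can be deduced from \citet{Barvinok}. Our contribution in that range is that the same greedy method finds them. \citet{IMOR} call such subsets spectral spanners. For $r=1$ they obtain size $m$ and efficiency $1/m$, up to logarithmic factors, and show that this efficiency is nearly the best possible for subsets of polynomial size.

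The efficiency of a single design under all orthogonally invariant criteria was studied by \citet{Harman04}. Small families of solutions serving many objectives are known as portfolios. For symmetric norms there are portfolios of polynomial size, with degree $O(1/\eps)$ \citep{CS,GMS}. For power means, \citet{Kim} give a bound that depends on a condition number. Theorem \ref{tInv} is an analogue for concave spectral criteria with the optimal degree, of order $1/\sqrt\eps$, and Theorem \ref{tKiefer} involves no condition number.

Sections \ref{sAll}--\ref{sKiefer} prove the upper bounds. All lower bounds are proved by the examples in Section \ref{sEx}. We write $\langle A,B\rangle=\tr(A^\T B)$, and $\|\cdot\|$ is the corresponding norm.

\section{Removal for all information functions}\label{sAll}

We begin with a standard duality argument. It shows that protecting all criteria is the same as protecting $E$-optimality in all linear parametrizations.

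\begin{lemma}\label{lEq}
For a nonempty $\fY\subseteq\fX$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\fY$ is $\gamma$-efficient for all information functions.
\item[(ii)] $\fY$ is $\gamma$-efficient for the criteria $\lambda_1(AMA^\T)$, $A$ nonsingular.
\item[(iii)] $\max_{y\in\fY}\tr(EH(y))\ge\gamma\max_{x\in\fX}\tr(EH(x))$ for all $E\in\cS^m_+$.
\item[(iv)] For every design $\xi$ there is a design $\eta$ on $\fY$ with $M(\eta)\succeq\gamma M(\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Isotonicity and homogeneity give (iv)$\Rightarrow$(i), and (ii) and (iii) are special cases of (i). From (ii) with $A=M(\xi)^{-1/2}$ we get (iv) for nonsingular $M(\xi)$, and compactness extends it to all $\xi$.

If (iv) fails, some $\gamma M(\xi)$ is strictly separated from the closed convex set $\{M(\eta):\eta\text{ on }\fY\}-\cS^m_+$ by a functional $\tr(E\,\cdot)$. This functional is bounded above on the set, so $E\succeq0$, and (iii) fails.
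\end{proof}

The lemma suggests the following method. Discard the points with $H(x)=0$, start with $\fY=\emptyset$, and treat the points $x\in\fX$ in any order.
\begin{quote}
As long as no design $\eta$ on $\fY$ satisfies $M(\eta)\succeq\gamma H(x)$, take any $E\in\cS^m_+$ with $\max_{y\in\fY}\tr(EH(y))<\gamma\,\tr(EH(x))$, and add to $\fY$ a point that maximizes $\tr(EH(\cdot))$ over $\fX$.
\end{quote}
The maximum over the empty set is taken to be zero, and $E$ exists by the separation argument above. At the end, all points outside $\fY$ are removed. Similar greedy schemes were used for extreme points by \citet{Clarkson}, for convex bodies by \citet{Kamenev}, and for spectral spanners by \citet{IMOR}.

Let $H_1,\dots,H_N$ be the matrices of the selected points, in the order of selection. After rescaling, the corresponding matrices $E_j$ satisfy
\begin{equation}\label{eSeq}
\tr(E_jH_j)=1,\qquad \tr(E_jH_i)\le1\ \text{ for all }i,\qquad \tr(E_jH_i)<\gamma\ \text{ for }i<j.
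\end{equation}
We need two tools to bound the length of such a sequence. The first is a known consequence of the solution of the slicing problem.

\begin{lemma}\label{lM}
Let $K=-K\subset\R^D$ be a convex body whose uniform distribution has covariance matrix $I/D$. Then both $K$ and its polar $K^\circ$ can be covered by $C^D$ Euclidean balls of radius one.
\end{lemma}
\begin{proof}
Let $B$ be the unit ball, and let $\mathcal N(U,V)$ be the least number of translates of $V$ that cover $U$. \citet{KL} proved that every convex body satisfies $\vol(K)\ge c^D(\det\mathrm{Cov}(K))^{1/2}$. Hence $\vol(K)\ge c^D\vol(B)$. By Markov's inequality, $V=K\cap2B$ has volume at least $\frac34\vol(K)$.

For symmetric convex bodies $V\subseteq U$, a maximal packing shows that $\mathcal N(U,2V)\le2^D\vol(U)/\vol(V)$. Taking $U=K$ and $U=2B$, we obtain $\mathcal N(K,B)\le C^D$ and $\mathcal N(B,K)\le C^D$. Finally, $\mathcal N(K^\circ,B)\le C^D\mathcal N(B,K)$ by the duality theorem of \citet{KM}.
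\end{proof}

The second tool combines the polynomial lifting of \citet{Barvinok} with a determinant argument familiar from streaming algorithms \citep[cf.][]{WY}.

\begin{lemma}\label{lLift}
Let $0<\tau\le1/5$. Suppose that $u_j,g_j\in\R^D$, $j=1,\dots,N$, satisfy $\langle g_j,u_j\rangle=1$, $|\langle g_j,u_i\rangle|\le1$ for all $i$, and $|\langle g_j,u_i\rangle|\le\tau$ for $i<j$. Then $N\le\tau^{-2t}$, where $t=\lceil22\tau^2D+\log(1/\tau)\rceil+2$.
\end{lemma}
\begin{proof}
The homogeneous polynomials of degree $t$, restricted to $\{u_1,\dots,u_N\}$, form a space of dimension
$$T\le\binom{D+t}{t}\le(e+eD/t)^t\le4^{-t}\tau^{-2t}.$$
Let $\varphi_i\in\R^T$ list the values of a basis of this space at $u_i$. Let $V_0$ be the $D$-optimal information matrix for the regressors $\varphi_i$. By the Kiefer--Wolfowitz theorem, $\varphi_i^\T V_0^{-1}\varphi_i\le T$ for all $i$. Put $V_j=V_0+\sum_{i\le j}\varphi_i\varphi_i^\T$, and choose $a_j$ so that $a_j^\T\varphi_i=\langle g_j,u_i\rangle^t$ for all $i$.

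Suppose that $N\ge J:=\lceil\tau^{-2t}\rceil$. For $j\le J$ we have $a_j^\T\varphi_j=1$ and $a_j^\T V_{j-1}a_j\le1+(j-1)\tau^{2t}\le2$. The Cauchy--Schwarz inequality gives $\varphi_j^\T V_{j-1}^{-1}\varphi_j\ge1/2$, so that $\det V_j\ge\frac32\det V_{j-1}$. On the other hand, $\tr(V_0^{-1}V_J)\le T(1+J)$, and hence $\det V_J\le(1+J)^T\det V_0$. Therefore
$$4^tT\log\tfrac32\le J\log\tfrac32\le T\log(1+J)\le T(2t^2+2),$$
which is false for $t\ge3$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{tAll}
For every design space and every choice of the matrices $E$, the method returns a set that is $\gamma$-efficient for all information functions. Its size $N$, and the length $N$ of any sequence of matrices $H_j,E_j\in\cS^m_+$ that satisfies \eqref{eSeq} with $\mathrm{rank}\,H_j\le r$, obey the following bounds.
\begin{enumerate}
\item[(a)] $N\le(C/\eps)^{(d-1)/2}$, where $d=mr-r(r-1)/2$.
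\item[(b)] If $\gamma\le1/2$ and $k:=\gamma m\ge8\log m$, then $\log N\le Ck\min\{r,k\}\log(1/\gamma)$.
\end{enumerate}
Conversely, $\Nall\ge(c/\eps)^{(d-1)/2}$, and $\log\Nall\ge ck\min\{r,k\}$ under the conditions of (b).
\end{theorem}

\begin{proof}
Every added point is new, so the method stops. At that time each $\gamma H(x)$ is dominated by the information matrix of a design on $\fY$. Mixing these designs gives condition (iv) of Lemma \ref{lEq}.

(a) Write $H_j=F_jF_j^\T$ with $F_j\in\R^{m\times r}$, and put $G_j=E_jF_j$. Then $\langle F_j,G_j\rangle=1$. For every orthogonal $r\times r$ matrix $Q$,
\begin{equation}\label{eCS}
|\langle F_iQ,G_j\rangle|=|\langle E_j^{1/2}F_iQ,E_j^{1/2}F_j\rangle|\le\tr(E_jH_i)^{1/2}.
\end{equation}
Let $K\subset\R^{m\times r}$ be the convex hull of all matrices $F_iQ$ and of a small ball centred at the origin. If the ball is small enough, \eqref{eCS} shows that all matrices $G_jQ$ lie in $K^\circ$.

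We make two normalizations. First, the covariance operator of $K$ commutes with right multiplication by orthogonal matrices. These span $\R^{r\times r}$, so the operator is left multiplication by a positive definite matrix $\Sigma$. Put $A=(mr\Sigma)^{-1/2}$, and replace $F_j$, $G_j$, $K$ by $AF_j$, $A^{-1}G_j$, $AK$. The inner products $\langle F_iQ,G_j\rangle$ are unchanged, and Lemma \ref{lM} now applies to $K$ with $D=mr$.

Second, replace $(F_j,G_j)$ by $(F_jQ_j,G_jQ_j)$, where the orthogonal matrix $Q_j$ is chosen so that the new sum
$$Z_j=F_j+G_j$$
has zeros above the diagonal. This is possible by the LQ decomposition. All $Z_j$ then lie in one subspace $\mathcal L$ of dimension $d$.

Let $\delta=1-\sqrt\gamma\ge\eps/2$. By \eqref{eSeq} and \eqref{eCS}, the number $\Delta_{ij}=2-\langle F_i,G_j\rangle-\langle F_j,G_i\rangle$ is at least $\delta$ if $i\ne j$, and it is zero if $i=j$. Since $\|P+P'\|^2\ge4\langle P,P'\rangle$ for all $P,P'$, we have for $s,s'\ge1$
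$$\|sZ_i-s'Z_j\|^2\ge4\langle sF_i-s'F_j,\ sG_i-s'G_j\rangle=4\big((s-s')^2+ss'\Delta_{ij}\big).$$
Let $s$ run through those of the numbers $1,1+\sqrt\delta,1+2\sqrt\delta,\dots$ that do not exceed $2$. This yields at least $N/\sqrt\delta$ points $sZ_j$ of $\mathcal L\cap2(K+K^\circ)$, with mutual distances at least $2\sqrt\delta$.

By Lemma \ref{lM}, the set $2(K+K^\circ)$ is covered by $C^{mr}$ balls of radius $4$. Comparing $d$-dimensional volumes in $\mathcal L$, we see that each ball contains at most $(5/\sqrt\delta)^d$ of the points. Thus
$$N\le C^{mr}5^d\delta^{-(d-1)/2}.$$
Since $mr\le2d\le4(d-1)$, this proves (a).

(b) If $\gamma>1/25$, then $k\min\{r,k\}\ge cmr$, and the claim follows from (a). Otherwise we apply Lemma \ref{lLift} in two ways. The pairs $(H_j,E_j)$ satisfy its assumptions with $D=m^2$ and $\tau=\gamma$, so that $\tau^2D=k^2$. By \eqref{eCS}, the pairs $(F_j,G_j)$ satisfy them with $D=mr$ and $\tau=\sqrt\gamma$, so that $\tau^2D=kr$. In both cases $\log(1/\tau)\le\log m\le k$, and (b) follows.

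The lower bounds are proved in Examples \ref{exFine} and \ref{exCoarse}.
\end{proof}

The normalizations occur only in the proof, and the method itself needs no preprocessing. It solves at most $n+N$ semidefinite feasibility problems, each with at most $N$ weights and one $m\times m$ matrix inequality. Their size is thus bounded independently of $n$.

By Lemma \ref{lEq}(iii), one can also reduce several parts of $\fX$ separately and take the union of the results. By Lemma \ref{lEq}(iv), the guarantee extends to augmentation problems with criteria $\Phi(M_0+M(\xi))$, where $M_0\in\cS^m_+$ need not be known when the points are removed.

\section{Removal for orthogonally invariant criteria}\label{sInv}

Let $S_k(M)=\lambda_1(M)+\dots+\lambda_k(M)$. These functions are concave, and they control all orthogonally invariant criteria \citep[cf.][]{Harman04}.

\begin{lemma}\label{lMaj}
If $S_k(M')\ge\gamma S_k(M)$ for $k=1,\dots,m$, then $\Phi(M')\ge\gamma\Phi(M)$ for every orthogonally invariant information function $\Phi$.
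\end{lemma}
\begin{proof}
The assumption is a weak supermajorization. It implies that $\lambda(M')$ dominates, coordinate by coordinate, a convex combination of permutations of $\gamma\lambda(M)$ \citep[Section 5.A]{MOA}. The claim follows from the isotonicity, concavity, invariance and homogeneity of $\Phi$.
\end{proof}

The next lemma counts the sequences $(S_k)$ up to a relative error. We use the theorem of \citet{Bronshtein}: the convex functions on $[0,1]$ whose absolute values and Lipschitz constants are at most $2$ can be divided into $\exp(C/\sqrt\delta)$ classes of diameter at most $\delta$ in the uniform norm.

\begin{lemma}\label{lEnt}
Let $R\ge m$, $\Lambda=\log R$ and $0<\delta<1/2$. The vectors with $1\le\lambda_1\le\dots\le\lambda_m$ and $\sum_k\lambda_k\le R$ can be divided into at most
$$\exp\Big(Cm\log\Big(1+\frac{\Lambda}{m\sqrt\delta}\Big)+C\Lambda\log\frac1\delta\Big)$$
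classes such that the partial sums of any two vectors of one class satisfy $S'_k\ge(1-2\delta)S_k$ for all $k$.
\end{lemma}
\begin{proof}
Put $\lambda_k=\lambda_m$ for $k>m$, and interpolate the partial sums linearly. This gives an increasing convex function $S$ on $[0,\infty)$ with $S(0)=0$. Let $h$ be the least power of two with $h\ge m-1$, and let $\mathcal I=[1,1+h]$. Then $1\le S\le2mR\le R^3$ on $\mathcal I$.

Define the doubling length $\rho(x)$, $x\in\mathcal I$, by $S(x+\rho(x))=2S(x)$. The function $\rho$ is continuous and piecewise linear. Outside a finite set,
$$(1+\rho'(x))\,S'(x+\rho(x))=2S'(x),$$
and therefore $|\rho'|\le1$. Convexity also gives $S(x)=S(x+\rho)-S(x)\le\rho S'(x+\rho)$, so that $(1+\rho')/\rho\le2S'/S$. Moreover, $\rho(1)\le1$ because $S(2)\ge2S(1)$, and $\rho(1+h)=S(1+h)/\lambda_m\ge1$. The integral of $\rho'/\rho$ over $\mathcal I$ is thus nonnegative, and
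\begin{equation}\label{eRho}
\int_{\mathcal I}\frac{dx}{\rho(x)}\le2\log\frac{S(1+h)}{S(1)}\le6\Lambda.
\end{equation}

Bisect $\mathcal I$ repeatedly, stopping at an interval $[a,a+\ell]$ if $\ell=1$ or $2\ell\le\rho(a)$. If a final interval of length $\ell$ has a parent, then $\rho<4\ell$ at the left end of the parent, and hence $\rho<6\ell$ on the whole parent. By \eqref{eRho}, the number $q$ of final intervals is at most $36\Lambda$. The class of the vector is defined by three pieces of data.

The first consists of the partition and, for each of its endpoints $a$, the power of two $\sigma_a$ with $\sigma_a\le S(a)<2\sigma_a$. The partition is a binary tree with at most $36\Lambda$ leaves. The exponents form a nondecreasing sequence of $q+1$ integers in $[0,5\Lambda]$. Together there are at most $e^{C\Lambda}$ possibilities.

The second consists of the integers $\lfloor S(a)/(\delta\sigma_a)\rfloor$ at the endpoints. There are at most $(2/\delta)^{q+1}$ possibilities.

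The third concerns the final intervals $[a,a+\ell]$ with $\ell\ge2$. Here $S(a+2\ell)\le2S(a)$, so the slope of $S$ on the interval is at most $S(a)/\ell$. Hence
$$\psi(y)=\big(S(a+\ell y)-S(a)\big)/\sigma_a,\qquad y\in[0,1],$$
is convex, increasing and $2$-Lipschitz, with $\psi(0)=0$. We record enough to determine the values $\psi(i/\ell)$, $i=1,\dots,\ell$, to within $\delta$.

If $\ell>\delta^{-1/2}$, we record the class of $\psi$ in Bronshtein's theorem. Otherwise we record the integers $z_i=\lfloor\psi(i/\ell)/\delta\rfloor$. Their second differences are at least $-1$. The $\ell$ numbers $z_i-z_{i-1}+i$ therefore form a nondecreasing integer sequence in $[0,2/(\delta\ell)+\ell+1]$, and there are at most $(C/(\delta\ell^2))^\ell$ such sequences.

In both cases the logarithm of the number of possibilities is at most $C\ell\log(1+1/(\ell\sqrt\delta))$. By Jensen's inequality, the sum of these terms over the final intervals is at most
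$$Ch\log\Big(1+\frac q{h\sqrt\delta}\Big)\le Cm\log\Big(1+\frac\Lambda{m\sqrt\delta}\Big).$$

This gives the stated number of classes. If two vectors have the same data and $k$ lies in the final interval $[a,a+\ell]$, then $|S'_k-S_k|\le2\delta\sigma_a\le2\delta S_k$.
\end{proof}

The second main result is the following.

\begin{theorem}\label{tInv}
For every $r\in\{1,\dots,m\}$:
\begin{enumerate}
\item[(a)] $(c/\eps)^{(m-1)/2}\le\Ninv\le(C/\eps)^{(m-1)/2}$.
\item[(b)] If $\gamma\le1/2$ and $\gamma^2m\ge8\log m$, then $c\gamma^2m\le\log\Ninv\le C\gamma^2m\log(1/\gamma)$.
\item[(c)] Let $\kappa\ge m^3$, and let $\Gamma$ be given by \eqref{eOrder}. Then $\log\Ninv(\kappa)\le C\Gamma$. There is an absolute constant $\eps_0>0$ such that $\log\Ninv(\kappa)\ge c\Gamma$ for $\eps\le\eps_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Carath\'eodory's theorem, every information matrix is realized by a design with at most $m(m+1)/2+1\le m^2$ support points. Each of the three upper bounds absorbs a factor $m^2$. By Lemma \ref{lMaj}, it is enough to find sufficiently few designs $\xi_j$ with the following property: for every $\xi$, some mixture $\eta$ of the $\xi_j$ satisfies $S_k(M(\eta))\ge\gamma S_k(M(\xi))$ for all $k$.

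(a), (b) Since the $S_k$ are concave, the set
$$U=\{u\in\R^m:\text{there is a design $\xi$ with }|u_k|\le S_k(M(\xi))\text{ for all }k\}$$
is a symmetric convex body. Suppose that $u^1,\dots,u^{j-1}\in U$ have been chosen and that $\gamma U\not\subseteq\mathrm{conv}\{\pm u^i:i<j\}$. Then there is a vector $g^j$ with $\max_{u\in U}\langle g^j,u\rangle=1$ and $|\langle g^j,u^i\rangle|<\gamma$ for $i<j$. Let $u^j$ attain this maximum.

The matrices $H_j=u^j(u^j)^\T$ and $E_j=g^j(g^j)^\T$ satisfy \eqref{eSeq} with $r=1$ and with $\gamma^2$ in place of $\gamma$. By Theorem \ref{tAll}, the process stops after a number of steps that obeys the upper bounds in (a) and (b).

Let $\xi_j$ be a design that witnesses $u^j\in U$. For every $\xi$ there are now convex weights $\beta_j$ such that, for all $k$,
$$\gamma S_k(M(\xi))\le\sum_j\beta_j|u^j_k|\le\sum_j\beta_jS_k(M(\xi_j))\le S_k\Big(M\Big(\sum_j\beta_j\xi_j\Big)\Big).$$

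(c) If $\log\kappa\ge m$ or $\eps\le m^{-4}$, then $\Gamma\ge m\log(1+\eps^{-1/4})$, and the upper bound follows from (a). Suppose therefore that $\log\kappa<m$ and $\eps>m^{-4}$.

Scale the model so that an $E$-optimal design $\xi_E$ has $\lambda_1(M(\xi_E))=1$, and put $\delta=\eps/3$. The information matrix of $\xi'=(1-\delta)\xi+\delta\xi_E$ dominates $(1-\delta)M(\xi)$. Its smallest eigenvalue is at least $\delta$, and its trace is at most $\kappa$. Apply Lemma \ref{lEnt} to the vectors $\lambda(M(\xi'))/\delta$ with $R=\kappa/\delta\le\kappa^3$, and choose one design from each class that occurs. These designs have the required property, because $(1-2\delta)(1-\delta)\ge\gamma$.

The first term in the exponent in Lemma \ref{lEnt} is at most $C\Gamma$. So is the second, since concavity of the logarithm gives $\Gamma\ge\log\kappa\cdot\log(1+1/\sqrt\eps)$.

The lower bounds are proved in Example \ref{exInv}, already for $r=1$.
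\end{proof}

In particular, $\Ninv(\kappa)\le\kappa^{C/\sqrt\eps}$ for $\kappa\ge m^3$. If also $\eps\le\eps_0$ and $\log\kappa\le m\sqrt\eps$, then $\Ninv(\kappa)\ge\kappa^{c/\sqrt\eps}$. Theorem \ref{tInv} asserts the existence of the subsets, and we make no claim about the cost of finding them.

\section{Removal for Kiefer's criteria}\label{sKiefer}

For Kiefer's class the dependence on the width disappears. We use the sparsification theorem of \citet{CHS}, which extends that of \citet{BSS} to arbitrary ranks. It states that for $B_i\in\cS^D_+$ with sum $B$ and for $0<\delta<1$, there are numbers $y_i\ge0$, at most $CD/\delta^2$ of them nonzero, such that $B\preceq\sum_iy_iB_i\preceq(1+\delta)B$.

Apply this theorem to the block diagonal matrices $\xi(x)\,\mathrm{diag}(H(x),1)$ and normalize the weights. It follows that for every $\xi$ there is a design $\eta$ with
\begin{equation}\label{eSparse}
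|\mathrm{supp}\,\eta|\le Cm/\delta^2,\qquad M(\eta)\succeq M(\xi)/(1+\delta).
\end{equation}

\begin{theorem}\label{tKiefer}
Every design space has a subset of at most $C\eps^{-3}m\log m\log(m/\eps)$ points that is $\gamma$-efficient for all $\Phi_p$, $p\in[-\infty,0]$.
\end{theorem}

\begin{proof}
Let $M_D$ be the $D$-optimal information matrix. The equivalence theorem gives $\tr(M_D^{-1}H(x))\le m$, and hence $H(x)\preceq mM_D$. Put $\delta=\eps/4$, and let $\mathcal M$ be the set of all matrices $(1-\delta)M(\xi)+\delta M_D$.

For $M\in\mathcal M$ we have $\delta M_D\preceq M\preceq mM_D$. The numbers $b_k=\log(\lambda_k(M)/\lambda_k(M_D))$ therefore lie in an interval of length $\beta=\log(m/\delta)$. Let $a_k=\log(\lambda_k(M_D)/\lambda_1(M_D))\ge0$. Write $\mathbb E_{t,s}$ and $\mathrm{Cov}_{t,s}$ for the mean and covariance under the distribution on $\{1,\dots,m\}$ proportional to $e^{-t(a_k+sb_k)}$. For $0<t<\infty$,
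$$g_M(t):=\log\frac{\Phi_{-t}(M)}{\Phi_{-t}(M_D)}=\int_0^1\mathbb E_{t,s}b\,ds,\qquad g_M'(t)=-\int_0^1\mathrm{Cov}_{t,s}(b,a+sb)\,ds.$$
We bound $|g_M'|$ by an integrable function $\omega$ that does not depend on $M$.

If $t\le1/\beta$, then $\mathbb E_{t,s}a\le e\,\mathbb E_{t,0}a$. Since $|\mathrm{Cov}_{t,s}(b,a)|\le\beta\,\mathbb E_{t,s}a$, we can take $\omega(t)=e\beta\,\mathbb E_{t,0}a+\beta^2$ in this range.

If $t>1/\beta$, we take $\omega(t)=t^{-2}\log m$. Indeed, for any positive definite $M$, the derivative of $\log\Phi_{-t}(M)$ is $t^{-2}(\mathcal H-\log m)$, where $\mathcal H\in[0,\log m]$ is the entropy of the distribution proportional to $\lambda_k(M)^{-t}$.

The function $\mathbb E_{t,0}a$ is the derivative of $-\log\sum_ke^{-ta_k}$, and $a_1=0$. Its integral over $(0,\infty)$ is thus at most $\log m$. Consequently,
$$\int_0^\infty\omega(t)\,dt\le e\beta\log m+\beta+\beta\log m\le6\beta\log m.$$
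Divide $[0,\infty]$ into at most $\lceil6\beta\delta^{-1}\log m\rceil$ intervals, on each of which the integral of $\omega$ is at most $\delta$. In the $j$th interval choose a point $t_j$, and let $M_j$ maximize $\Phi_{-t_j}$ over $\mathcal M$.

The functions $g_M$ extend continuously to $t=0$ and $t=\infty$. For $t$ in the $j$th interval and any $M\in\mathcal M$,
$$g_{M_j}(t)\ge g_{M_j}(t_j)-\delta\ge g_M(t_j)-\delta\ge g_M(t)-2\delta.$$
Hence the $\Phi_{-t}$-efficiency of $M_j$ among all designs is at least $(1-\delta)e^{-2\delta}$. Apply \eqref{eSparse} to a design realizing each $M_j$, and keep the union of the resulting supports. This set has the stated size, and its efficiency is at least $(1-\delta)e^{-2\delta}/(1+\delta)\ge1-4\delta=\gamma$.
\end{proof}

For $r=1$, a nonsingular design needs at least $m$ points. For fixed $\eps$, Theorem \ref{tKiefer} is therefore optimal up to a factor of order $\log^2m$.

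\section{Examples}\label{sEx}

In the first two examples we construct matrices $H_1,\dots,H_N\in\cS^m_+$ of rank at most $r$ with
\begin{equation}\label{eCode}
\tr(H_iH_j)<\gamma\,\tr(H_i^2)\qquad\text{for }i\ne j.
\end{equation}
To ensure that a nonsingular design exists, add $m$ sufficiently small rank-one matrices with a nonsingular sum. By Lemma \ref{lEq}(iii) with $E=H_i$, none of the $N$ original points can be removed, so $\Nall\ge N$. We repeatedly use the fact that a ball of radius $\varrho$ in $\R^D$ has volume at most $(2\pi e\varrho^2/D)^{D/2}$.

\begin{example}\label{exFine}
Consider the $d$-dimensional space of pairs $(A,B)$, where $A$ is a symmetric $r\times r$ matrix and $B$ is an $r\times(m-r)$ matrix, with the norm $(\|A\|^2+\|B\|^2)^{1/2}$. Let $\Omega$ be the set on which the operator norms of $A-I$ and $B$ are at most $1/2$ and $1$, respectively.

A standard Gaussian matrix of either shape has expected operator norm at most $C\sqrt m$. A normal vector with mean $(I,0)$ and covariance $c/m$ times the identity therefore falls in $\Omega$ with probability at least $1/2$, if $c$ is small enough. Bounding its density gives $\vol(\Omega)\ge(c/m)^{d/2}$.

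For $(A,B)\in\Omega$, the matrix
$$H(A,B)=\begin{pmatrix}A&B\\B^\T&B^\T A^{-1}B\end{pmatrix}$$
is nonnegative definite, has rank $r$, and has operator norm at most $4$. Thus $\|H(A,B)\|\le4\sqrt r$. Among the matrices $H(A,B)/\|H(A,B)\|$, choose a maximal family $H_1,\dots,H_N$ with mutual distances greater than $\sqrt{2\eps}$. It satisfies \eqref{eCode}.

By maximality, each $H(A,B)$ lies within $4\sqrt{2r\eps}$ of the line spanned by some $H_i$. Projecting onto the two upper blocks, we see that $\Omega$ is covered by $N$ cylinders of this radius and of length $8\sqrt r$. Since $d-1\ge mr/4$, each cylinder has volume at most $8\sqrt r\,(C\eps/m)^{(d-1)/2}$. Therefore
$$N\ge c^d(mr)^{-1/2}\eps^{-(d-1)/2}\ge(c/\eps)^{(d-1)/2}.$$
\end{example}

\begin{example}\label{exCoarse}
Here we use random subspaces, as is customary for quantum identification codes \citep{Winter}. Under the conditions of Theorem \ref{tAll}(b), let $s=\min\{r,\lfloor k/4\rfloor\}\ge1$. Note that $m\ge2k>8$.

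Fix an orthogonal projector $P$ of rank $s$, and let $W$ consist of the first $s$ columns of a Haar distributed element of $SO(m)$. The function $\|PW\|$ is $1$-Lipschitz, and its mean is at most $s/\sqrt m\le\frac12\sqrt{\gamma s}$. A $1$-Lipschitz function on $SO(m)$ exceeds its mean by $t$ with probability at most $e^{-cmt^2}$ \citep[Chapter 5]{Meckes}. Hence the random projector $P'=WW^\T$ satisfies $\tr(PP')\ge\gamma s$ with probability at most $e^{-cks}$.

For a maximal family of projectors of rank $s$ satisfying \eqref{eCode}, these events cover all $P'$. Such a family has at least $e^{cks}$ members, which gives $\log\Nall\ge ck\min\{r,k\}$.
\end{example}

These two lower bounds are not specific to the removal of points. Consider any encoding of design spaces from which one can recover, for every criterion, a number between $\gamma$ times the optimal value and the optimal value. It must distinguish all $2^N$ subsets of $\{H_1,\dots,H_N\}$, and so it needs at least $N$ bits in the worst case.

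\begin{example}\label{exInv}
Suppose that $v^1,\dots,v^N\in\R^m$ have positive nondecreasing coordinates, that $w^1,\dots,w^N\ne0$ have nonnegative nonincreasing coordinates, and that
\begin{equation}\label{ePairs}
\langle w^i,v^j\rangle<\gamma\langle w^i,v^i\rangle\qquad\text{for }i\ne j.
\end{equation}
Take a model with $r=1$ whose $i$th group of regressors consists of the $2^m$ vectors $(\pm\sqrt{v^i_1},\dots,\pm\sqrt{v^i_m})^\T$. The function
$$\Psi_i(M)=\sum_kw^i_k\lambda_k(M)=\min_{Q\text{ orthogonal}}\tr\big(\mathrm{diag}(w^i)Q^\T MQ\big)$$
is an orthogonally invariant information function.

The uniform design on the $i$th group has information matrix $\mathrm{diag}(v^i)$ and $\Psi_i$-value $\langle w^i,v^i\rangle$. A design that avoids this group has
$$\Psi_i(M)\le\sum_kw^i_kM_{kk}<\gamma\langle w^i,v^i\rangle.$$
A $\gamma$-efficient set must therefore meet all $N$ groups. We construct a family \eqref{ePairs} for each part of Theorem \ref{tInv}.

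(a) Among the unit vectors in the directions of points of $[1,2]^m$, choose a maximal family $a^1,\dots,a^N$ with mutual distances greater than $\sqrt{2\eps}$. Put $v^i_k=2^ka^i_k$ and $w^i_k=2^{-k}a^i_k$. These vectors are monotone, and $\langle w^i,v^j\rangle=\langle a^i,a^j\rangle$, so \eqref{ePairs} holds. The cube $[1,2]^m$ is covered by $N$ cylinders of length $2\sqrt m$ and radius $2\sqrt{2m\eps}$, each of volume at most $(C\eps)^{(m-1)/2}$. Hence $N\ge(c/\eps)^{(m-1)/2}$.

(b) Let $s=\lfloor\gamma m/6\rfloor\ge\gamma m/12$ and $l=\lceil\gamma s\rceil$. A random $s$-element subset of $\{1,\dots,m\}$ meets a fixed one in at least $l$ elements with probability at most
$$\binom sl\Big(\frac sm\Big)^l\le\Big(\frac{es}{\gamma m}\Big)^l\le2^{-l}.$$
A maximal family of $s$-element subsets with pairwise intersections smaller than $\gamma s$ therefore has at least $2^{\gamma^2m/12}$ members. Add a small $\tau>0$ to all coordinates of their indicator vectors. This gives vectors $a^i$ with $\langle a^i,a^j\rangle<\gamma\|a^i\|^2$ for $i\ne j$. Now put $v^i_k=(1+1/\tau)^ka^i_k$ and $w^i_k=(1+1/\tau)^{-k}a^i_k$.

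(c) Let $\eps_0=680^{-2}$ and
$$q=\min\{\lfloor m/2\rfloor,\lfloor\log_4(\kappa/m)\rfloor\}.$$
Since $\kappa\ge m^3$, we have $q\ge1$ and $q\ge c\min\{m,\log\kappa\}$. Let $b\ge2$ be the largest even integer not exceeding $\min\{m/q,\,1/(340\sqrt\eps)\}$, and put $\nu=qb/2$.

Let $z\in\R^{qb}$ consist of $q$ copies of the block $(3-i/b)_{i=1}^b$, and split its coordinates into $\nu$ consecutive pairs. For $\theta\in[0,1/(10b)]^\nu$, obtain $z(\theta)$ by rotating the $l$th pair about the origin through the angle $\theta_l$. Each pair has length between $2\sqrt2$ and $3\sqrt2$. Hence each coordinate moves by less than $1/(2b)$, and
$$\|z(\theta)\|=\|z\|,\qquad\|z(\theta)-z(\theta')\|\ge2\|\theta-\theta'\|.$$
Let $a(\theta)=5\cdot\mathbf1-2z+z(\theta)$. Within each block, $a(\theta)$ is increasing and $z(\theta)$ is decreasing. All coordinates of both vectors lie in $[1,4]$.

On the $j$th block put $v(\theta)=4^{j-1}a(\theta)$ and $w(\theta)=4^{1-j}z(\theta)$. On the remaining $m-qb$ coordinates put $v(\theta)=4^q$ and $w(\theta)=0$. These vectors are monotone. The coordinates of $v(\theta)$ lie in $[1,4^q]$, so the resulting model has width at most $m4^q\le\kappa$. Moreover, $\langle w(\theta),v(\theta)\rangle\le32\nu$, and
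$$\langle w(\theta),v(\theta)-v(\theta')\rangle=\langle z(\theta),z(\theta)-z(\theta')\rangle=\tfrac12\|z(\theta)-z(\theta')\|^2\ge2\|\theta-\theta'\|^2.$$
Thus \eqref{ePairs} holds for any family of vectors $\theta$ with mutual distances greater than $4\sqrt{\eps\nu}$.

A ball of this radius in $\R^\nu$ has volume at most $(17\sqrt\eps)^\nu$. A maximal family therefore has $N\ge(170\,b\sqrt\eps)^{-\nu}$ members. Since $b\sqrt\eps\le1/340$,
$$\log N\ge c\,qb\log\Big(1+\frac1{b\sqrt\eps}\Big).$$
If $m/q\le1/(340\sqrt\eps)$, then $m/2\le qb\le m$, and the right-hand side is at least $cm\log(1+q/(m\sqrt\eps))$. Otherwise $b\sqrt\eps\ge1/680$, and it is at least $cq/\sqrt\eps\ge cm\log(1+q/(m\sqrt\eps))$. In both cases $\log N\ge c\Gamma$.
\end{example}

We do not know whether the factor $\log(1/\gamma)$ in Theorems \ref{tAll}(b) and \ref{tInv}(b) is needed throughout the stated ranges. For $r=1$, any system of unit vectors with squared mutual inner products below $\gamma$ yields \eqref{eCode}. The same factor separates the classical upper and lower bounds for the size of such systems \citep[see][]{Alon}, so removing it would improve the classical upper bound for spherical codes.

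\end{document}
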